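# When Does a Neural Network Catch Up with the Linear Model That Explains It?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakkiran et al. observed that a linear model explains the early performance of a neural network, up to the time $T_0$ at which the network becomes as good as that model. We ask what the network lacks before $T_0$, and how large $T_0$ is. We study two-layer ReLU networks of width $m$ on high-dimensional Gaussian data, with standard initialization and both layers trained on the square loss. Early on, the network is a linear score plus independent Gaussian noise, and this determines its performance correlation. Its excess loss over the best linear predictor then decays as $t^{-1/2}$, and stays positive for a time of order at least $m^{2/3}$. When the output weights start as random signs, we find the learning curve through the crossing. It has the form $c_1t^{-1/2}-c_2t/m$ with explicit constants, so $T_0\sim(c_1m/c_2)^{2/3}$ whenever $c_2>0$.

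## 1 Introduction

Neural networks trained by gradient methods tend to pick up simple structure first. Nakkiran et al. [1] measured this tendency with a statistic they call *performance correlation*. In their experiments, conditioning on a linear classifier removes most of the information that a young network has about the label. They define the first phase of training to end at the time $T_0$ when the network matches that classifier.

This definition raises a question. Throughout the first phase the network is *worse* than the model that explains it. If all it is learning is a linear function, what holds it back, and for how long?

We show that two effects compete:

(i) The random neurons add noise to the linear function. The network can remove this noise only by growing its first layer and shrinking its second, at a rate that does not depend on the width.

(ii) The learned linear function opens a nonlinear direction of descent. Progress in that direction is slower in wider networks.

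Our findings are as follows.

**Claim A** (Informal). *At first the network is a linear score plus independent noise. The score explains all of its performance. The sign of the score in general does not.*

**Claim B** (Informal). *The network then approaches the best linear predictor, but stays behind it for a time of order at least $m^{2/3}$.*

**Claim C** (Informal). *With random-sign output weights, the network overtakes that predictor at an explicit multiple of $m^{2/3}$. The multiple depends on the task only through its first two Hermite coefficients.*

**Remark 1** (Beyond the kernel regime). During this period the operator norm of the first layer grows from order $1$ to order $m^{1/6}$. The network leaves the neighborhood of its initialization while the function it computes becomes more linear.

**Related Work.** The closest rigorous result is due to Hu et al. [2]. They show that a two-layer network tracks a linear model for about $\log d$ times the time needed to fit that model, where $d$ is the input dimension. They allow finite samples and more general inputs than we do, and they take the width larger than $d$. Their initialization makes the initial output zero, and they do not reach the crossing. Ghosh et al. [3] establish separated stages for kernel methods. Berthier et al. [4] derive time scales for joint training at mean-field scaling, partly by formal asymptotics. They send the width to infinity first, which removes effect (i). To our knowledge, the $t^{-1/2}$ law, the exponent $2/3$ and the crossing constant are new.

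The regime $d\gg m$ goes back to Saad and Solla [5]. We also use several known ideas. The nonlinear part of random features acts as a ridge penalty [6]. Early training adds a rank-one spike to the first layer [7]. Low-degree components help in learning higher-degree ones [8]. Gradient flow conserves the imbalance between the layers of a ReLU network [9].

**Paper Organization.** Section 2 gives the model. Sections 3, 4 and 5 state Claims A, B and C formally. Section 6 lists what remains open. Appendix A contains the proofs.

## 2 The Catch-Up Time

### 2.1 Notation and Preliminaries

The input is $x\sim N(0,I_d)$. The law of the label $Y\in\{\pm1\}$ given $x$ depends only on the projection $Px$ onto a $k$-dimensional subspace. This $k$-dimensional task is fixed and otherwise arbitrary. Put
$$\beta=\mathbb E[Yx],\qquad M=\mathbb E[Y(xx^\top-I)],\qquad \kappa=1-2/\pi,$$
and assume $\beta\neq0$. The best linear predictor in square loss is $\ell(x)=\mathbb EY+\beta\cdot x$.

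The network is $f(x)=\sum_{j=1}^m a_j\,\mathrm{ReLU}(w_j\cdot x)$, and $W$ is the matrix with rows $w_j$. The two layers are initialized independently:

- The entries of $\sqrt d\,W$ are i.i.d., sub-Gaussian and centered, with variance $\nu^2$.
- The numbers $\sqrt m\,a_j$ are i.i.d., bounded and centered, with positive variance.

Both scales may be multiplied by factors tending to $1$. This covers the uniform Xavier initialization used in [1], with $\nu^2=2$. *Sign initialization* is the case in which all $|a_j|$ are equal.

Both layers follow gradient flow on $\mathcal L(f)=\frac12\mathbb E(Y-f(x))^2$, giving a network $f_t$ at time $t$. We let $m\to\infty$ with $d\ge m^3$. For any fixed $\varepsilon>0$, our statements hold for large $m$ with probability at least $1-\varepsilon$ over the initialization. Constants may depend on $\varepsilon$, the task and the initialization laws.

**Remark 2** (SGD). The results transfer to one-pass SGD with step size $h=h_0(m)/d$, for small enough $h_0(m)$, where $t$ is $h$ times the number of steps. Near the trajectory, formula (1) below shows that the gradient has a Lipschitz constant independent of $d$. A one-sample gradient has second moment $O_m(d)$. The inequalities of Doob and Grönwall therefore keep SGD within $O_m(\sqrt{hd})$ of the flow, with high probability.

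### 2.2 Performance correlation and the deficit

Write $F_t=\operatorname{sign}f_t(x)$ and $L=\operatorname{sign}\ell(x)$. The performance correlation of [1] is
$$\mu_Y(F_t;L)=I(F_t;Y)-I(F_t;Y\mid L)=I(L;Y)-I(L;Y\mid F_t).$$

**Definition 1.** The *deficit* is $D(t)=\mathcal L(f_t)-\mathcal L(\ell)$. The *catch-up time* is $T_0=\inf\{t:D(t)\le0\}$.

This is the time $T_0$ of [1], except that we compare the two models by their loss and not by mutual information.

## 3 The Network Starts as a Noisy Linear Model

**Theorem 1** (Claim A, restated). *There are continuous functions $s$ and $\varsigma$, positive for $t>0$, with the following property. For each fixed $t>0$, jointly with $(Px,Y)$,*
$$f_t(x)\ \Rightarrow\ \mathbb EY+s(t)\,\beta\cdot x+\varsigma(t)N,$$
*where $N$ is an independent standard Gaussian. They satisfy $s(0)=0$, $\varsigma(0)>0$, $s(\infty)=1$ and $\varsigma(\infty)=0$. Moreover:*

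1. *$I(F_t;Y\mid\ell(x))\to0$ as $m\to\infty$.*
2. *If $\mathbb EY=0$ and $z=\beta\cdot x/|\beta|$, then*
$$\lim_{t\downarrow0}\lim_{m\to\infty}\frac{\mu_Y(F_t;L)}{I(F_t;Y)}=1-\frac{\mathbb E\big(\mathbb E[z\mid Y,L]-\mathbb E[z\mid L]\big)^2}{|\beta|^2}.$$

The functions $s$ and $\varsigma$ come from the three-variable system (14).

The limiting ratio equals $1$ exactly when, on each side of the boundary of $L$, its errors have the same mean margin as its correct predictions. This holds for a halfspace with uniform label noise, and it fails for a logistic teacher. So a ratio below $1$, such as those reported in [1], need not indicate any nonlinear learning.

## 4 The Network Trails the Linear Model for a Long Time

**Theorem 2** (Claim B, restated). *There are $c,C>0$ such that for all $0\le t\le cm^{2/3}$,*
$$\frac{c}{\sqrt{1+t}}\le D(t)\le\frac{C}{\sqrt{1+t}},\qquad \mathbb E(f_t-\ell)^2\le\frac{C}{\sqrt{1+t}}.$$
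*In particular $T_0\ge cm^{2/3}$. If $t\to\infty$ and $t=o(m^{2/3})$, then $D(t)\sim\nu|\beta|\sqrt\kappa/(4\sqrt t)$.*

For every $h>0$ we have $\Pr[F_t\ne L]\le\Pr[|\ell|\le h]+h^{-2}\mathbb E(f_t-\ell)^2$. For $2\le t\le cm^{2/3}$, the choice $h=t^{-1/6}$ makes this $O(t^{-1/6})$. By Fano's inequality, both $I(F_t;Y\mid L)$ and $I(L;Y\mid F_t)$ are then $O(t^{-1/6}\log t)$. Over this polynomially long period, $L$ explains the network and the network retains $L$, in the sense of [1].

*Proof sketch.* The network behaves like one linear neuron $\alpha\,\omega\cdot x$, plus noise of variance proportional to $\alpha^2$. The noise acts as weight decay on $\alpha$ alone. As a result, $|\omega|^2-\alpha^2$ grows at a rate proportional to $\alpha^2$, while the linear fit holds the product $\alpha\omega$ fixed. Hence $|\omega|^4\asymp t$ and $\alpha^2\asymp t^{-1/2}$. The main difficulty is to show that no single neuron departs from this picture, which is Lemma 2 in Appendix A. ∎

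## 5 The Network Catches Up at Time $m^{2/3}$

**Theorem 3** (Claim C, restated). *Assume sign initialization and fix any $\Lambda>0$. If $t\to\infty$ with $t\le\Lambda m^{2/3}$, then $\mathbb E(f_t-\ell)^2=O(t^{-1/2})$ and*
$$D(t)=\frac{\nu|\beta|\sqrt\kappa}{4\sqrt t}-\frac{2|M\beta|^2}{\pi\nu^2}\cdot\frac tm+o(t^{-1/2}).$$
*Consequently, if $M\beta\ne0$,*
$$\frac{T_0}{m^{2/3}}\ \longrightarrow\ \nu^2\left(\frac{\sqrt{\pi(\pi-2)}\,|\beta|}{8\,|M\beta|^2}\right)^{2/3}\quad\text{in probability.}$$

For example, let $Y=1$ exactly when $x_1>0$ and $x_2>0$. Then $|\beta|^2=1/\pi$ and $M\beta=\beta/\pi$, so $T_0\sim\frac{\pi^2}{4}(\pi-2)^{1/3}\nu^2m^{2/3}$.

*Proof sketch.* Once the linear part is fitted, moving every neuron by the same vector $y$ adds a multiple of $(y\cdot x)(\beta\cdot x)-y\cdot\beta$ to the network. This lowers the loss in proportion to $y\cdot M\beta$. All $m$ neurons have to move, so $y$ has speed of order $1/m$. That gives the second term. Under sign initialization this drift and the noise removal are independent to leading order. The full proof is in Appendix A. ∎

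## 6 Discussion and Future Work

In this model the catch-up time is set by a race between removing noise and learning a quadratic term. Fitting the linear component to any fixed accuracy takes only bounded time, so it occupies a vanishing part of the first phase.

Several cases remain open. For uniform Xavier initialization we prove only the lower bound on $T_0$. A matching upper bound would require control of the few neurons that may run ahead of the others. We also do not treat widths comparable to $d$, the logistic loss, deeper networks or biases. Biases or depth are needed for odd tasks such as the sinusoid of [1]. The odd part of our network is linear, so on those tasks it can never beat $\ell$.

## A Proofs of Theorems 1–3

### A.1 Setup

**Units.** Divide $a$ and $W$ by $\nu$, multiply $Y$ and $f$ by $2/\nu^2$, and multiply time by $\nu^2/4$. The result is gradient flow for the network $\sum_ja_j(w_j\cdot x+|w_j\cdot x|)$. We work in these units and put
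$$\lambda=|\beta|,\quad \sigma_0=\sqrt{2/\pi},\quad B=\sigma_0M=PBP,\quad \gamma=|B\beta|^2,\quad \tilde D=D+\gamma t/m.$$
The formula of Theorem 3 becomes $\tilde D\sim\lambda\sqrt\kappa/(4\sqrt t)$.

**Initialization.** By [10, Theorem 4.6.1], all singular values of $W(0)$ are $1+O(\sqrt{m/d})=1+O(1/m)$, with probability at least $1-2e^{-m}$. Also $\mathbb E\|W(0)P\|_F^2\le k/m^2$.

Let $W_*$ be the polar factor of $W(0)(I-P)$. Its rows $w_j^*$ are orthonormal and satisfy $Pw_j^*=0$. With probability at least $1-\varepsilon$,
$$\|W(0)-W_*\|_{\rm op}=O(1/m),\qquad \sum_ja_j(0)=O(1),\qquad |a(0)|=A_0+o(1),$$
where $A_0>0$ is a constant. The rest of the argument is deterministic on this event.

Let $u\in\mathbb R^m$ be $a(0)$, centered and normalized. Then $u\perp\mathbf 1$ and $u_j=O(m^{-1/2})$. Under sign initialization, $u_j=\epsilon_jm^{-1/2}+O(1/m)$ with $\epsilon_j=\operatorname{sign}a_j(0)$.

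**Variables.** Let $b_j=a_j|w_j|$ and $v_j=w_j/|w_j|$, and let $V$ have rows $v_j$. Let $\Delta=V-W_*$, with rows $\Delta_j$, and put $\Gamma_j=\Delta w_j^*\in\mathbb R^m$. The linear and constant residuals are
$$\rho=\beta-V^\top b,\qquad r=\mathbb EY-\sigma_0\sum_jb_j.$$

For unit vectors $v,v'$ we have $\operatorname{Cov}(|v\cdot x|,|v'\cdot x|)=\psi(v\cdot v')$, where $\psi(0)=0$ and $\psi'=\frac2\pi\arcsin$. Thus $\psi(1)=\kappa$, $|\psi'(c)|\le|c|$ and $0\le\psi(c)\le c^2$.

Expanding $|\cdot|$ in Hermite polynomials gives $\mathbb E[Y(|v\cdot x|-\sigma_0)]=\chi(Pv)$. Here $\chi$ is an even power series with bounded coefficient tensors, and
$$\chi(y)=\tfrac12y^\top By+O(|y|^4),\qquad \nabla\chi(y)=By+O(|y|^3)\qquad(|y|\le\tfrac12).$$
Therefore
$$2D=|\rho|^2+r^2+\sum_{i,j}b_ib_j\psi(v_i\cdot v_j)-2\sum_jb_j\chi(Pv_j).\tag{1}$$
The first three terms add up to $\mathbb E(f-\ell)^2$.

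Write $c_{ij}=v_i\cdot v_j$, and set
$$n_j=\sum_{i\ne j}b_i\psi(c_{ij}),\qquad g_j=\sum_{i\ne j}b_i\psi'(c_{ij})v_i,\qquad G_j=\rho+\nabla\chi(Pv_j)-g_j.$$
By homogeneity, the flow conserves $|w_j|^2-a_j^2=1+O(1/m)$. In the new variables it reads
$$\begin{aligned}\dot b_j&=(|w_j|^2+a_j^2)\big(v_j\cdot\rho+\sigma_0r-\kappa b_j+\chi(Pv_j)-n_j\big),\\ \dot v_j&=|w_j|^{-2}\,b_j\big(G_j-(v_j\cdot G_j)v_j\big).\end{aligned}\tag{2}$$

**Scales.** We treat two cases together, on $0\le t\le\Lambda m^{2/3}$. In the *general case*, $\Lambda\le1$ will be chosen small. In the *sign case*, $\Lambda$ is arbitrary. Put
$$\tau=1+t,\qquad \delta=\frac{\tau^{1/4}}{\sqrt m},\qquad \zeta=\begin{cases}\tau^{1/4}&\text{general case,}\\1&\text{sign case,}\end{cases}\qquad \eta=\zeta\sqrt{\tau/m}.$$
We repeatedly use $\tau^{3/4}=O(\sqrt m)$. It gives $\tau^{1/4}\delta^2=O(m^{-1/2})$ and $\int_0^t\delta^2=O(1)$.

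The quantity $\eta$ is the relative error in our estimates. It is at most $(2\Lambda)^{3/4}$ in the general case, and it is $O(m^{-1/6})$ in the sign case.

**Continuity argument.** Suppose that for all $j$ and all $s\le t$ in an initial time interval,
$$|b_j|,\ |\Delta_j|,\ |\Gamma_j|,\ \Big(\int_0^tb_j^2\Big)^{1/2}\le K\delta,\tag{H1}$$
$$|b|,\ |\rho|,\ |r|\le K\tau^{-1/4},\tag{H2}$$
$$\int_s^t|\rho|^2\le\frac\kappa3\log\frac{1+t}{1+s}+K.\tag{H3}$$
These hold at time $0$ if $K$ is large. Lemmas 1–4 concern this interval, and their constants may depend on $K$ and on an upper bound for $\Lambda$. In A.4 we recover the hypotheses with a constant independent of $K$. Note that (H2) gives $\sum_jb_j=O(1)$.

### A.2 Individual neurons

**Lemma 1.** *We have $b_j=O(m^{-1/2})$, and*
$$\dot b_j=v_j\cdot\rho+\sigma_0r-\kappa b_j+\tfrac12\Delta_j^\top B\Delta_j+O(\delta m^{-1/2}),\tag{3}$$
$$\dot\Delta_j=b_j(\rho+B\Delta_j)+O(|b_j|m^{-1/2}),\tag{4}$$
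$$\dot\Gamma_j=(\rho\cdot w_j^*)\,b+O(|b_j|m^{-1/2}+\tau^{-1/4}/m),\tag{5}$$
$$2D=|\rho|^2+r^2+\kappa|b|^2-\sum_jb_j\Delta_j^\top B\Delta_j+O(m^{-1/2}),\tag{6}$$
$$-\dot D=(1+o(1))\big(|\dot b|^2+\|\dot V\|_F^2\big),\qquad r^2=O\big((1-\dot D)/m\big).\tag{7}$$
*Also $\mathbb E(f-\ell)^2=O(\tau^{-1/2})$.*

*Proof.* For $i\ne j$,
$$c_{ij}=w_i^*\cdot\Delta_j+(\Gamma_j)_i+\Delta_i\cdot\Delta_j.$$
As a vector in $i$, this is the sum of a vector of length $O(\delta)$ and a vector with entries $O(\delta^2)$. Hence
$$\sum_{i\ne j}c_{ij}^2=O(m\delta^4),\qquad \sum_{i\ne j}b_i^2c_{ij}^2=O(\delta^4).\tag{8}$$
Cauchy–Schwarz gives $n_j=O(\sqrt m\,\delta^4)=O(\delta m^{-1/2})$. Since $\|V\|_{\rm op}=O(\tau^{1/4})$, we also get $g_j=O(\tau^{1/4}\delta^2)=O(m^{-1/2})$.

The definition of $\rho$ gives the exact identity
$$\rho\cdot w_j^*=-b_j-b\cdot\Gamma_j.\tag{9}$$
So $v_j\cdot\rho=-b_j+O(m^{-1/2})$.

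By the conservation law, the factors $|w_j|^2+a_j^2$ and $|w_j|^{-2}$ in (2) are $1+O(\delta^2)$. The bracket in the equation for $\dot b_j$ is $O(\tau^{-1/4})$. This proves (3). In particular,
$$\dot b_j=-(1+\kappa)b_j+\sigma_0r+O(m^{-1/2}).$$
Subtracting the average over $j$ shows that $b_j$ stays within $O(m^{-1/2})$ of its average, which is $O(1/m)$. Thus $b_j$ and $v_j\cdot G_j$ are $O(m^{-1/2})$, and (4) follows.

Averaging the same equation gives $\sigma_0|r|\le|\dot b|/\sqrt m+O(m^{-1/2})$. The first part of (7) is the chain rule applied to (1) and (2), and the second part follows from it.

The $l$-th entry of $\dot\Gamma_j$ is
$$|w_l|^{-2}b_l\big(\rho\cdot w_j^*-g_l\cdot w_j^*-(v_l\cdot G_l)(v_l\cdot w_j^*)\big).$$
Here $\rho\cdot w_j^*=O(\delta)$ and $v_l\cdot w_j^*=1_{l=j}+(\Gamma_j)_l$. By (8),
$$g_l\cdot w_j^*=O(|b_jc_{jl}|1_{l\ne j}+\delta^3).$$
The error in (5) therefore has length $O(|b|\delta^3+|b_j|\delta^2+|b_j|m^{-1/2}+\delta/m)$, which is within the stated bound.

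Finally, $\sum_j|b_j|(|n_j|+\delta^4)=O(m^{-1/2})$. With (1), this gives (6) and the last assertion. ∎

For $\xi\in\mathbb R^m$, write $b_\xi=\sum_j\xi_jb_j$, and define $\Delta_\xi$, $\Gamma_\xi$ and $w_\xi^*$ in the same way. Put
$$\mathcal E_\xi=b_\xi^2+|\Delta_\xi|^2+|\Gamma_\xi|^2.$$
The term $\Gamma_\xi$ is included because it turns the linear interaction between neurons into a negative square. Let $\Pi$ be the projection onto $\{u,\mathbf 1\}^\perp$, and let $e_j$ be the standard basis of $\mathbb R^m$.

**Lemma 2.** *For every $j$ and $\xi=\Pi e_j$, we have $\mathcal E_\xi(t)+\int_0^tb_\xi^2=O(\eta^2\delta^2)$.*

*Proof.* In the sign case, $\Pi e_j$ is the average of $e_j-e_i$ over those $i$ with $\epsilon_i=\epsilon_j$. By convexity it suffices there to treat $\xi=e_j-e_i$. In both cases $\|\xi\|_1=O(1)$, and $\xi$ is orthogonal to $\mathbf 1$ and $a(0)$. So $\mathcal E=\mathcal E_\xi$ satisfies $\mathcal E(0)=O(m^{-2})$.

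Put
$$\mathfrak b=\sum_l|\xi_lb_l|,\qquad R_1=\zeta\delta m^{-1/2},\qquad R_2=\zeta(\mathfrak b\,m^{-1/2}+\tau^{-1/4}/m).$$
Differentiate $\mathcal E$ using (3)–(5). The term in $r$ vanishes because $\xi\perp\mathbf 1$. By (9), the terms containing $\rho\cdot w_\xi^*$ add up to
$$(\rho\cdot w_\xi^*)(b_\xi+b\cdot\Gamma_\xi)=-(\rho\cdot w_\xi^*)^2\le0.$$
What remains is
$$\tfrac12\dot{\mathcal E}\le-\kappa b_\xi^2+2b_\xi\,\Delta_\xi\cdot\rho+b_\xi Q_1+\Delta_\xi\cdot Q_2+O\big(|b_\xi|R_1+\sqrt{\mathcal E}R_2\big),$$
where $Q_1=\frac12\sum_l\xi_l\Delta_l^\top B\Delta_l$ and $Q_2=\sum_l\xi_lb_lB\Delta_l$.

In the general case, $Q_1=O(\delta^2)=O(R_1)$ and $Q_2=O(\delta\mathfrak b)=O(R_2)$. In the sign case,
$$Q_1=\tfrac12\Delta_\xi^\top B(\Delta_i+\Delta_j)=O(\delta\sqrt{\mathcal E}),\qquad Q_2=b_\xi B\Delta_j+b_iB\Delta_\xi=O(\delta|b_\xi|+\mathfrak b\sqrt{\mathcal E}).$$
Now use $4|b_\xi||\rho|\sqrt{\mathcal E}\le\frac{3\kappa}2b_\xi^2+\frac8{3\kappa}|\rho|^2\mathcal E$, and absorb the other terms that are linear in $b_\xi$. In both cases,
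$$\dot{\mathcal E}+\frac\kappa4b_\xi^2\le\Big(\frac8{3\kappa}|\rho|^2+C\delta^2+C\mathfrak b\Big)\mathcal E+CR_1^2+CR_2\sqrt{\mathcal E}.$$

Let $\Theta(t)$ be the exponential of the integral of the bracket over $[0,t]$. By (H1) and Cauchy–Schwarz, $\int_0^t\mathfrak b=O(\tau^{3/4}m^{-1/2})=O(1)$. Since $\frac8{3\kappa}\cdot\frac\kappa3<1$, (H3) gives $\Theta(t)/\Theta(s)\le C\tau(t)/\tau(s)$.

Let $X=\sup_{[0,t]}\mathcal E/\Theta+\int_0^tb_\xi^2/\Theta$. Integrating the differential inequality gives
$$X\le C\Big(\mathcal E(0)+\int_0^t R_1^2/\Theta+\sqrt X\int_0^t R_2/\sqrt\Theta\Big).$$
Solve for $X$ and multiply by $\Theta(t)$:
$$\mathcal E(t)+\int_0^tb_\xi^2\le C\tau(t)\Big[\mathcal E(0)+\int_0^t\frac{R_1^2}{\tau}+\Big(\int_0^t\frac{R_2}{\sqrt\tau}\Big)^2\Big].$$
The square bracket is $O(\zeta^2\tau^{1/2}/m^2)$. For the term containing $\mathfrak b$, this follows by applying the bound on $\int\mathfrak b$ to dyadic intervals. The right side is therefore $O(\zeta^2\tau^{3/2}/m^2)=O(\eta^2\delta^2)$. ∎

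### A.3 Reduction to one linear neuron

Define
$$\alpha=u\cdot b,\quad \omega=V^\top u,\quad b'=b-\alpha u,\quad \bar\Delta=\frac1m\sum_j\Delta_j,\quad \tilde\rho=\rho+B\bar\Delta.$$

**Lemma 3.** *We have*
$$\bar\Delta=tB\beta/m+O(\tau^{3/4}/m),\tag{10}$$
$$\dot\alpha=\omega\cdot\tilde\rho-\kappa\alpha+O(\eta\tau^{-1/4}),\qquad \dot\omega=\alpha\tilde\rho+O(\eta\tau^{-3/4}),\tag{11}$$
$$2\tilde D=|\rho|^2+r^2+\kappa|b|^2+O(\eta\tau^{-1/2}),\tag{12}$$
$$|\beta-\rho-\alpha\omega|\le|b'|+O(\eta),\qquad |b'|^2+\int_0^t|b'|^2=O(\eta^2\tau^{1/2}).\tag{13}$$

*Proof.* Average (4) over $j$. Since $\sum_jb_j=O(1)$ and $\sum_jb_jB\Delta_j=B(\beta-\rho)$, we get $\dot{\bar\Delta}=B\beta/m+O(\tau^{-1/4}/m)$. This gives (10).

We next claim that
$$\Delta_j=\bar\Delta+\epsilon_jy+O(\zeta m^{-1/2})$$
for a vector $y=O(\delta)$. In the general case this holds with $y=0$, by (H1). In the sign case take $y=\Delta^\top u/\sqrt m$, and use Lemma 2 together with $\eta\delta=O(m^{-1/2})$. It follows that
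$$\tfrac12\Delta_j^\top B\Delta_j=v_j^\top B\bar\Delta+c_0+O(\zeta\delta m^{-1/2}),$$
where $c_0=O(\delta^2)$ does not depend on $j$.

Insert this in (3) and sum against $u$. Since $u\perp\mathbf 1$ and $\zeta\delta=\eta\tau^{-1/4}$, we obtain the equation for $\dot\alpha$.

Summing the same expansion against $b$ and using (10) gives
$$\tfrac12\sum_jb_j\Delta_j^\top B\Delta_j=(\beta-\rho)^\top B\bar\Delta+O(\zeta m^{-1/2})=\gamma t/m+O(\eta\tau^{-1/2}).$$
With (6), this proves (12).

For $\dot\omega$, sum (4) against $u$:
$$\dot\omega=\alpha\tilde\rho+By\sum_ju_j\epsilon_jb_j+O(\zeta m^{-1/2}|b|).$$
In the sign case $\sum_ju_j\epsilon_jb_j=O(m^{-1/2})$, because $\sum_jb_j=O(1)$. So both error terms are $O(\eta\tau^{-3/4})$.

Finally,
$$\beta-\rho-\alpha\omega=W_*^\top b'+\Delta^\top\Pi b+\Big(\sum_jb_j\Big)\bar\Delta,\qquad |b'|^2=|\Pi b|^2+O(1/m).$$
Summing Lemma 2 over $j$ bounds each of $\|\Pi\Delta\|_F^2$, $|\Pi b|^2$ and $\int_0^t|\Pi b|^2$ by $O(\eta^2\tau^{1/2})$. This proves (13). ∎

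Consider the system
$$\dot A=\lambda p-(p^2+q^2+\kappa)A,\qquad \dot p=A(\lambda-Ap),\qquad \dot q=-A^2q,\tag{14}$$
started at $(A,p,q)=(A_0,0,1)$. It is the gradient flow of
$$D_0=\tfrac12(\lambda-Ap)^2+\tfrac12A^2(q^2+\kappa).$$

**Lemma 4.** *We have $A,p>0$ for $t>0$, and $D_0(t)\to0$ as $t\to\infty$. For each fixed $t>0$, as $m\to\infty$,*
$$\alpha\to A,\qquad \omega-p\beta/\lambda-q\,W_*^\top u\to0,\qquad r\to0,\qquad D\to D_0.$$

*Proof.* Positivity follows by variation of constants. We also have $\frac d{dt}(p^2+q^2-A^2)=2\kappa A^2$.

Suppose $\int_0^\infty A^2<\infty$. Then $A$, $p$ and $q$ are bounded. The inequality $\dot p\ge-A^2p$ keeps $p$ away from zero for $t\ge1$. The equation for $\dot A$ then keeps $A$ away from zero, which is a contradiction.

So $\int A^2=\infty$ and $p\to\infty$. Since $Ap$ is bounded, $A\to0$. Moreover $\int A^2(\lambda-Ap)^2=\int\dot p^2<\infty$, so $\liminf|\lambda-Ap|=0$. As $D_0$ is monotone, it tends to $0$.

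On a bounded time interval, Lemma 3 gives $\tilde\rho=\beta-\alpha\omega+O(m^{-1/2})$. Grönwall's inequality applied to (11) gives the first two limits, uniformly on the interval. Then (12) gives $D=D_0+r^2/2+o(1)$.

By (7), $\int r^2=O(1/m)$. So every window $[t-h,t]$ contains a time at which $r=o(1)$. Since $D$ is monotone, $D(t)\le D_0(t-h)+o(1)$. Letting $h\to0$ gives the last two limits. ∎

### A.4 Proof of Theorems 2 and 3

Fix a small $\theta>0$. In this subsection $C$ is independent of $K$ and $\theta$, while $C_\theta$ and the times $t_i(\theta)$ are independent of $K$. Assume that $\eta$ and $1/m$ are small enough in terms of $K$ and $\theta$. In particular, every factor $O(\eta)$ above is then at most $\theta^2$.

**Step 1: the growth law.** By (12) and the monotonicity of $D$, we always have $|\rho|+|r|+|b|\le C$. By Lemma 4, this sum is at most $C\theta$ for $t\ge t_1(\theta)$. So (13) gives $|\alpha\omega|\le C$ at all times, and $|\alpha\omega|=\lambda\pm C\theta$ for $t\ge t_1$.

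Let $Z=|\omega|^2-\alpha^2$. When we differentiate $Z$ using (11), the terms in $\tilde\rho$ cancel:
$$\dot Z=2\kappa\alpha^2+O(\eta\tau^{-1/2}),\qquad \frac d{dt}Z^2=4\kappa\big(|\alpha\omega|^2-\alpha^4\big)+O(\eta).$$
Hence $|\omega|\le C\tau^{1/4}$ at all times. For $t\ge t_2(\theta)$,
$$|\omega|^4=(1\pm C\theta)\,4\kappa\lambda^2t,\qquad \alpha^2=(1\pm C\theta)\frac{\lambda}{2\sqrt{\kappa t}}.\tag{15}$$

**Step 2: the loss.** The error in (10) is $O(\eta\delta)$, so $|\bar\Delta|\le C\delta$. By (7), $|\dot\omega|^2\le(1+o(1))(-\dot D)$. Combining these facts with (11) and (15), we get for $t\ge t_2$
$$|\rho|^2\le(1+C\theta)\frac{2\sqrt{\kappa t}}{\lambda}(-\dot D)+\frac{C\theta}t+\frac{C\delta^2}\theta.\tag{16}$$

For $t\ge2t_2$, average (12) over $[(1-\theta)t,t]$, writing $|b|^2=\alpha^2+|b'|^2$. By (7) and (13), the averages of $r^2$ and $|b'|^2$ are at most $\theta t^{-1/2}$. Since $D$ is monotone, $\tilde D(t)$ exceeds its average by at most $\theta\gamma t/m\le C\theta t^{-1/2}$. Put $J=D((1-\theta)t)-D(t)$. Using (15), (16) and $\delta^2\le C/t$, we obtain
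$$\tilde D(t)\le(1+C\theta)\frac{\lambda\sqrt\kappa}{4\sqrt t}+C_\theta\Big(\frac J{\sqrt t}+\frac1t\Big).$$
In the other direction, (12) and (15) give $\tilde D(t)\ge(1-C\theta)\lambda\sqrt\kappa/(4\sqrt t)$.

Since $J\le C$, these two bounds give $|D(t)|\le C_\theta t^{-1/2}$. That in turn gives $J\le C_\theta t^{-1/2}$. Substituting this back,
$$\tilde D(t)=(1\pm C\theta)\frac{\lambda\sqrt\kappa}{4\sqrt t}\qquad\text{for }t\ge t_3(\theta).\tag{17}$$

**Step 3: recovering the hypotheses.** By (12), (17) and Step 1, (H2) holds with constant $C_\theta$.

For (H3), let $t_3\le s\le t$. Integrate by parts, using $D\le\tilde D$ and (17):
$$\int_s^t\sqrt{t'}\,(-\dot D)\,dt'\le C_\theta+(1+C\theta)\frac{\lambda\sqrt\kappa}8\log\frac ts.$$
Then (16) gives $\int_s^t|\rho|^2\le(\kappa/4+C\theta)\log(t/s)+C_\theta$. Times before $t_3$ contribute at most $C_\theta$. For small $\theta$, this is (H3) with constant $C_\theta$.

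For (H1), write $e_j=u_ju+\mathbf 1/m+\Pi e_j$. By Lemma 2,
$$|\Delta_j|\le|u_j|(|\omega|+1)+|\bar\Delta|+O(\eta\delta)\le C\delta.$$
Thus $\|\Delta\|_{\rm op}\le C\sqrt m\,\delta$. The vector $u_ju+\mathbf 1/m$ has length at most $Cm^{-1/2}$, so
$$|\Gamma_j|\le C\delta+|\Gamma_{\Pi e_j}|,\qquad |b_j|\le Cm^{-1/2}|b|+|b_{\Pi e_j}|.$$
Lemma 2 and the improved (H2) now give (H1) with constant $C_\theta$.

**Conclusion.** Choose the parameters in the following order:

1. $\theta$, small enough for Step 3.
2. $K$, larger than twice the resulting constants $C_\theta$ and the initial values.
3. In the general case, $\Lambda$ small enough.
4. $m$, large enough.

The hypotheses then improve strictly wherever they hold. By continuity they hold on all of $[0,\Lambda m^{2/3}]$.

We have $\gamma t/m\le\gamma\Lambda^{3/2}t^{-1/2}$. So for small $\Lambda$, (17) and the monotonicity of $D$ give the two-sided bound in Theorem 2. Lemma 1 gives the bound on $\mathbb E(f_t-\ell)^2$ in both cases.

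With $K$ now fixed, Steps 1 and 2 apply with any smaller $\theta$, on any initial interval where $\eta$ is small enough. So $\tilde D\sim\lambda\sqrt\kappa/(4\sqrt t)$ whenever $t\to\infty$ and $\eta\to0$. This covers $t=o(m^{2/3})$ in the general case, and all $t\le\Lambda m^{2/3}$ in the sign case.

Returning to the original units gives the formulas for $D$ in Theorems 2 and 3. The limit of $T_0/m^{2/3}$ follows by evaluating the monotone function $D$ on either side of the zero of the formula. ∎

### A.5 Proof of Theorem 1

Fix $t>0$ and put $x_j^*=w_j^*\cdot x$. These are i.i.d. standard Gaussians, independent of $(Px,Y)$. Compare
$$\phi=\sum_jb_j(|v_j\cdot x|-\sigma_0)\qquad\text{and}\qquad\phi^*=\alpha\sum_ju_j(|x_j^*|-\sigma_0).$$
We have $\mathbb E\phi^2=\kappa\alpha^2+o(1)$ and $\mathbb E(\phi^*)^2=\kappa\alpha^2$. Also
$$\mathbb E\phi\phi^*=\alpha\sum_{i,j}b_iu_j\psi(v_i\cdot w_j^*).$$
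The diagonal terms give $\kappa\alpha^2+o(1)$, and the others give $O(m^{-1}\sum_j|\Gamma_j|^2)=o(1)$. So $\phi-\phi^*\to0$ in $L^2$. By (13) and Lemma 4,
$$f_t(x)=\mathbb EY+Ap\,z+A\sum_ju_j\big(q\,x_j^*+|x_j^*|-\sigma_0\big)+o_{L^2}(1).\tag{18}$$
Since $\max_j|u_j|\to0$, Lindeberg's theorem shows that the sum tends to $N(0,q^2+\kappa)$. This proves the limit law, with $s=Ap/\lambda$ and $\varsigma=A\sqrt{q^2+\kappa}$ in the units of A.1. Their values at $0$ and $\infty$ follow from (14) and $D_0\to0$.

For part 1, let $F'$ be the sign of (18) without its error term. Given $z$, it is independent of $Y$. Since $Ap>0$ and $z$ has a bounded density, $\Pr[F_t\ne F']\to0$. Therefore $I(F_t;Y\mid z)\le H(F_t\mid F')\to0$.

For part 2, the limiting classifier is $F=\operatorname{sign}(hz+N)$, where $h>0$ tends to $0$ as $t\downarrow0$. Let $S$ be any of $Y$, $L$ and $(Y,L)$. Then $\mathbb E[F\mid S]=\sigma_0h\,\mathbb E[z\mid S]+O(h^3)$. In nats,
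$$I(F;S)=\frac{h^2}\pi\,\mathbb E\big(\mathbb E[z\mid S]\big)^2+O(h^4).$$
Now use $I(F;Y\mid L)=I(F;Y,L)-I(F;L)$. For balanced $\pm1$ labels we have $\mathbb E[z\mid Y]=|\beta|Y$ in the original units, and the stated ratio follows. ∎
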